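# Overwriting Unread Rows: A Short Proof of the Instance-wise Lower Bound for Number of Distinct Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. [1] bound from below the error of estimating the number of distinct values (NDV) of a column from a sample that shows $d$ distinct values. Their proof compares two independent samples and invokes the limit law for the coupon collector's problem. We show that the bound for an observed sample follows from one averaging step: hold the sample fixed and overwrite random rows of the column. This works for every sample profile and needs no coupon collecting. For the version in which two columns are fixed before the sample is drawn, a short elementary estimate replaces the limit law. The error bound is unchanged, and no outside theorem is used. We also show that this second version is false at the extreme end of the printed range of probabilities, and that our range for it is nearly the largest possible.

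## 1 Introduction

A database system that cannot afford to scan a column has to estimate its NDV from a sample. Charikar et al. [2] showed that every such estimator is inaccurate on some column. Theorem 1 of Wu et al. [1] refines this into an *instance-wise* bound, which depends on the NDV of the observed sample, and they use it to regularize a learned estimator.

This paper asks how little is needed to prove that bound.

### Hiding New Values: a Toy Example

A column has a million rows and five distinct values, and a sample of 100 rows shows all five. After the sample is taken, overwrite 1000 random rows with 1000 new values. With probability above $0.9$, no sampled row is touched. The same sample then belongs to a column with NDV $5$ and to one with NDV $1005$, so any estimate is off by a factor of at least $\sqrt{201}>14$ on one of them. The frequencies of the five values played no role.

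### Our Contributions and Solution Overview

- *One averaging step.* The example is already the general argument (Proposition 1). It applies to an arbitrary column and yields identical samples, so there are no conditional distributions to compare. For an observed profile, it makes the hypothesis $n\ge d(\ln d+c)$ of [1] unnecessary.

- *No limit law.* To fix the columns in advance, we also need a column whose sample is likely to show all its values (Proposition 2). A randomly filled column works. For $c\ge1/4$, which includes the value $c=10$ used in [1], a union bound suffices. A telescoping product handles all $c>0$.

- *The scope of the statement.* The theorem in [1] can be read in several ways. We prove it in its printed order of quantifiers over the whole printed range. We prove the fixed-columns version over a wider range than the argument of [1] covers. Two stronger readings are false (Proposition 3).

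### Related Work

**Lower bounds on ratio error.** Charikar et al. [2] plant singletons in random rows of a constant column. We take from them this planting, the estimate for the probability of missing the planted rows, and the geometric-mean argument. The extension to $d$ observed values is due to Wu et al. [1], whose proof is the only earlier one we know. Our change is to plant into an arbitrary column and average over an arbitrary family of samples. Zhang et al. [5] reuse the two-sample argument of [1] for pairs of attributes. Wu and Yang [6] study additive error.

**Coupon collecting.** By a theorem of Erdős and Rényi [3], the probability that $d(\ln d+c)$ independent uniform draws show all $d$ values tends to $e^{-e^{-c}}$ as $d\to\infty$. The proof in [1] uses this limit as an inequality at finite $d$, for sampling without replacement. It also assumes exactly equal frequencies, which requires a divisibility condition. Our proof needs none of these steps. The union bound we mention is textbook material [4], and treating the values one at a time is also classical; see [7] for the history. We claim no novelty for these tools.

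### Paper Organization

Section 2 fixes notation and recalls the bound. Section 3 states our results, and Section 4 discusses their scope. Section 5 concludes. All proofs are in the Appendix, where Sections 6.1–6.3 contain the complete proof of the theorem.

## 2 Preliminaries

**Columns and samples.** A column $\mathbf C$ is a list of $N$ values. For a set $R$ of $n$ rows, $\mathbf C[R]$ is the sample read at those rows. A random sample is obtained by choosing $R$ uniformly. When two columns are compared, both are read at the same $R$, so each yields a uniform sample. Throughout, $1\le d\le n<N$.

**Profile and error.** The profile of a sample is $f=(f_j)$, where $f_j$ counts the values that occur exactly $j$ times. An estimator returns a positive number $\hat D=\mathsf h(f,N)$. Its ratio error on a column with NDV $D$ is
$$\mathrm{error}(\hat D,D)=\max\{\hat D/D,\ D/\hat D\}.$$

### 2.1 Negative Results

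Let $c>0$, $\lambda=e^{-c}$ and $\gamma\ge e^{-4n-2\lambda}$. Put
$$
k=\left\lfloor\frac{N-n}{4n}\Big(\ln\frac1\gamma-2\lambda\Big)\right\rfloor,
\qquad
b=b(d,n)=\sqrt{\frac{k+d}{d}}. \tag{1}
$$
Theorem 1 of [1] concerns an observed profile $f$ of size $n$ and NDV $d$, where $n\ge d(\ln d+c)$. It asserts that, with probability $\gamma$, there is a column on which $\mathsf h(f,N)$ has ratio error at least $b$. The column must be allowed to depend on the estimate, since on any given column some constant estimator is exact.

The proof in [1] interprets the probability through two fixed columns with NDVs $d+k$ and $d$. With probability at least $\gamma$, their samples have NDV $d$ and cannot be told apart, and the estimate is then bad for one of them. That proof assumes $k\le (N-n)/2$.

If $\gamma>e^{-2\lambda}$, then $k<0$ and the bound says nothing. We therefore assume $\gamma\le e^{-2\lambda}$, so that $0\le k\le N-n$.

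## 3 The Instance-wise Negative Result

**Overwriting unread rows.** A uniformly random set of $k$ rows avoids a given set of $n$ rows with probability
$$
q=\frac{\binom{N-n}{k}}{\binom Nk}=\prod_{i=0}^{n-1}\Big(1-\frac{k}{N-i}\Big)>0. \tag{2}
$$
This number is the same for every sample, so we can average it over any family of samples.

**Proposition 1.** *Let $\mathbf C_2$ be a column with NDV $d$. Let $\mathcal R$ be a nonempty family of $n$-sets of rows, on each of which $\mathbf C_2$ shows all $d$ values. Then some column $\mathbf C_1$ with NDV $d+k$ satisfies $\mathbf C_1[R]=\mathbf C_2[R]$ for at least $q|\mathcal R|$ of the sets $R\in\mathcal R$.*

**Seeing every value.** The next statement is needed only when the columns are fixed before the profile is known.

**Proposition 2.** *If $n\ge d(\ln d+c)$, there is a column with NDV $d$ whose random sample shows all $d$ values with probability at least $e^{-2\lambda}$.*

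Two choices of $\mathcal R$ now give the two versions of the bound.

**Theorem 1.** *Let $k$, $b$ and $q$ be as in (1) and (2).*

*(i) For every profile $f$ of size $n$ and NDV $d$, there are columns $\mathbf C_1,\mathbf C_2$ with NDVs $d+k$ and $d$ that can both produce $f$. Every estimate $\mathsf h(f,N)$ has ratio error at least $b$ on one of them. Given that $\mathbf C_2[R]$ has profile $f$, the two samples are identical with probability at least $q$.*

*(ii) If $n\ge d(\ln d+c)$, there are fixed columns $\mathbf C_1,\mathbf C_2$ with NDVs $d+k$ and $d$ for which the following holds with probability at least $qe^{-2\lambda}$: the two samples are identical, they have NDV $d$, and every estimate based on them has ratio error at least $b$ on one of the columns.*

*(iii) Both probabilities are at least $\gamma$ whenever $k\le0.98(N-n)$, and in particular whenever $\gamma\ge e^{-3.92n-2\lambda}$.*

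The proofs are in Sections 6.1–6.3.

## 4 Scope of the Result

**Column chosen after the sample.** This is the printed order of quantifiers in [1]. Part (i) supplies a bad column for every observed profile, hence with probability one, over the whole range $\gamma\ge e^{-4n-2\lambda}$.

**Two columns fixed in advance.** This is the statement argued in [1]. Parts (ii) and (iii) prove it, and relax the restriction $k\le(N-n)/2$ to $k\le0.98(N-n)$.

**One column fixed in advance.** Under the hypotheses of (ii) and (iii), every estimator $\mathsf h$ has a single column on which its error is at least $b$ with probability at least $\gamma$. To see this, apply (ii) with $1$ in place of $d$. Only one profile has NDV $1$, so the same column is bad throughout the event, and $b(1,n)\ge b(d,n)$. If the sample must also have NDV $d$, then (ii) gives a single column with probability at least $\gamma/2$, because one of the two columns is bad on at least half of the event.

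The restriction in (iii) cannot be dropped, and the last $\gamma/2$ cannot be raised to $\gamma$.

**Proposition 3.** *Each of the following occurs for some parameters allowed in [1] and some estimator.*

*(a) We have $\gamma=e^{-3.93n-2\lambda}$, and on every column the error is at least $b$ with probability less than $\gamma$. Moreover, no pair of columns gives the event in Theorem 1(ii) probability $\gamma$ or more.*

*(b) We have $\gamma=0.7$, and on every column the event "the sample has NDV $d$ and the error is at least $b$" has probability less than $\gamma$.*

The examples are in Section 6.4. The proof of Theorem 1 does not use them.

## 5 Conclusion and Future Work

The instance-wise bound holds because a random overwrite is likely to miss any given sample. The hypothesis $n\ge d(\ln d+c)$ serves only to make a sample with NDV $d$ likely. Since Proposition 1 accepts any family of samples, it may also be useful for bounds that depend on more of the profile than $d$.

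## 6 Appendix

### 6.1 Proof of Proposition 1

By (2), a uniformly random set of $k$ rows is disjoint from $q|\mathcal R|$ members of $\mathcal R$ on average. Fix a set that is disjoint from at least this many. Overwrite its rows in $\mathbf C_2$ with $k$ distinct new values, and call the result $\mathbf C_1$. At least one member of $\mathcal R$ is untouched, so all $d$ old values remain and $\mathbf C_1$ has NDV $d+k$. ∎

### 6.2 Proof of Proposition 2

The case $d=1$ is clear, so let $d\ge2$. Fill the $N$ rows independently and uniformly from $\{1,\dots,d\}$. It suffices to show that $n$ given rows contain all $d$ values with probability $p\ge e^{-2\lambda}$. By averaging, some filling then shows all $d$ values on at least this fraction of the $n$-sets, and in particular has NDV $d$.

(For $c\ge1/4$, the union bound already gives $p\ge1-de^{-n/d}\ge1-\lambda\ge e^{-2\lambda}$. The following argument covers every $c>0$.)

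Read one of the $n$ rows and set it aside. Search for the other $d-1$ values one after another: ask the remaining rows in turn whether they hold the value sought, stop at the first yes, and set that row aside.

After $j-1$ successful searches, $n-j$ rows remain. Given all answers so far, these rows are independent, and each is uniform on the values it has not denied. Those values include the one now sought. So the $j$th search fails with conditional probability at most
$$
\Big(1-\frac1d\Big)^{n-j}\le\frac{\lambda e^{j/d}}{d}\le\frac{6\lambda}{5d-3j}.
$$
The last step is $\frac53-t\le e^{2/3-t}\le2e^{-t}$ at $t=j/d$. Since $0<\lambda<1$, Bernoulli's inequality gives $1-\lambda x\ge(1-x)^\lambda$ for $0\le x\le1$. The product over the searches then telescopes:
$$
p\ \ge\ \prod_{j=1}^{d-1}\Big(\frac{5d-3j-6}{5d-3j}\Big)^{\lambda}
=\Big(\frac{2d(2d-3)}{(5d-3)(5d-6)}\Big)^{\lambda}
\ \ge\ 7^{-\lambda}\ \ge\ e^{-2\lambda}.
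$$
Here we used $14d(2d-3)-(5d-3)(5d-6)=3(d-2)(d+3)\ge0$. ∎

### 6.3 Proof of Theorem 1

Every $\hat D>0$ has ratio error at least $b$ for one of the NDVs $d+k$ and $d$, because
$$\frac{d+k}{\hat D}\cdot\frac{\hat D}{d}=b^2.$$

(i) Let $\mathbf C_2$ be a sample with profile $f$, padded to $N$ rows with copies of one of its values. Apply Proposition 1 to the family of all $n$-sets on which $\mathbf C_2$ has profile $f$. Since $q>0$, the column $\mathbf C_1$ can also produce $f$.

(ii) Take $\mathbf C_2$ from Proposition 2. Apply Proposition 1 to the family of all $n$-sets on which it shows every value.

(iii) Let $z=k/(N-n)\le0.98$. The convex function $e^{-4z}$ is at most $1-z$ at $z=0$ and at $z=0.98$ (as $\ln50<3.92$), and hence in between. By (2) and (1),
$$q\ge(1-z)^n\ge e^{-4nz}\ge\gamma e^{2\lambda}.\qquad∎$$

### 6.4 Proof of Proposition 3

(a) Take $d=1$, $c=10$, $n=100$ and $N=10^6+100$. Then $k=982{,}500$ and $b^2=k+1$.

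On a sample with NDV $s\ge2$, answer $\sqrt{s(s+10^6)}$. Since $s\le D\le s+10^6$, the error is at most $\sqrt{500{,}001}<b$. On a constant sample, answer $\sqrt{k+1/2}$. This has error at least $b$ only if $D>k$.

Thus both events in (a) require a column with $D>k$ to give a constant sample. In such a column, each value fills at most $N-k=17{,}600$ rows. Its sample is therefore constant with probability at most
$$(17{,}600/N)^{99}<e^{-396}<\gamma.$$

(b) Take $d=2$, $n=5$, $c=1.8$ and $N$ large. Since $\gamma<e^{-2\lambda}$, the number $k$ grows linearly with $N$.

A sample with NDV $2$ has frequencies $(4,1)$ or $(3,2)$. Answer $\sqrt{2k+3}$ in the first case and $N$ in the second. The first answer has error at least $b$ only if $D>k$. The second has error at least $b$ only if $D\le N/b=O(\sqrt N)$. So each column is bad for at most one of the two profiles.

Let $p_i$ be the relative frequencies of the values in the column. For sampling with replacement, the two profiles have probabilities at most
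$$
5\sum_i p_i^4(1-p_i)\le\frac{135}{256}
\qquad\text{and}\qquad
10\sum_i p_i^3(1-p_i)^2\le\frac58,
$$
because $x^3(1-x)\le27/256$ and $x^2(1-x)^2\le1/16$ on $[0,1]$. Sampling without replacement changes these by at most $10/N$, which bounds the probability of drawing a row twice. Both are therefore below $0.7$ for large $N$. ∎
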